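# On Batch Sizes Below $n/d$ for Neighbor Sampling in Deep Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A known guideline for training a graph neural network (GNN) on a graph with $n$ nodes and average degree $d$ is to sample about $n/d$ nodes per layer. We ask how small a mini-batch can be, over all samplers, if it has to imitate node-wise sampling with fan-out $k$ through $L$ layers. The requirement is that any $q$ branches of the computation have the correct joint law up to total variation $\varepsilon$.

For every graph, $B$ degree-proportional targets and every integer $h\ge1$, we construct an unbiased sampler of size $(B+\sum_i\lambda_i^{2h})(2qL/\varepsilon)^{O(k^h\ln k)}$, where the $\lambda_i$ are the eigenvalues of the random walk. On regular graphs, $h=1$ gives the scale $n/d$. We prove a matching lower bound on the random graph $G(n,d/n)$, for one target, fixed $k$, $q=kL$, $\varepsilon\le1/4$, $L\ge(\ln n)^{10}$ and $d\ge(L/\varepsilon)^3$. In this range, with $h^*=\log_k\frac{\ln d}{\ln(L/\varepsilon)}$, the smallest size is $n/d^{h^*+O(1)}$ if $n\ge d^{h^*}$ and $(L/\varepsilon)^{\Theta(k^{\log_d n})}$ otherwise. Samplers that work one layer at a time need $\Omega(n/(dL))$ nodes. For smooth nonexpansive networks, our sampler reproduces the mean and the noise level of the node-wise gradient up to a prescribed error.

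## 1 INTRODUCTION

The memory and time of a stochastic gradient step for a GNN depend on the number of embeddings in the mini-batch. Node-wise sampling gives each node $k$ independent neighbors, so a single target in an $L$-layer network requires $k^L$ embeddings. Layer-wise and graph-wise methods avoid this growth by sharing neighbors, but sharing requires a large batch.

Hu et al. (2021) asked how large. They analyzed an estimator over two uniformly sampled layers and recommended a batch size of about $n/d$. This is the size at which a typical node starts to have neighbors in a uniform sample. Their analysis does not say whether $n/d$ is forced by the graph or by the sampling method.

There is a natural reason to expect little room for improvement. In a random graph, a subgraph in which every node has $k$ onward neighbors needs roughly $n/d^{(k+1)/(k-1)}$ nodes. This suggests that the power of $d$ can never exceed three.

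In this work we show that the power is unbounded, and we determine it on random graphs.

- **A sampler for every graph (Theorem 4.1).** On a regular graph, $n/d=\sum_i\lambda_i^2$. Planning $h$ layers ahead replaces this quantity by $\sum_i\lambda_i^{2h}$. For fixed $k$ and $h$, the overhead is polynomial in the depth and the accuracy parameters.
- **A training guarantee (Proposition 4.2).** For smooth nonexpansive networks, the resulting gradient has nearly the mean of the node-wise gradient, and essentially no more noise.
- **A matching lower bound (Theorem 4.3).** On $G(n,d/n)$, for fixed $k$, $\varepsilon\le1/4$, $L\ge(\ln n)^{10}$ and $d\ge(L/\varepsilon)^3$, the least size of a batch that imitates node-wise sampling is
$$\min_{h\ge1}\Big(1+\frac n{d^h}\Big)\Big(\frac L\varepsilon\Big)^{\Theta(k^h)}.$$
Without planning ahead, the least size is $n/d$ up to factors polynomial in $L/\varepsilon$.

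For example, take $d=n^{1/3}$ with polylogarithmic $L/\varepsilon$ in this range. Layer-by-layer samplers need $n^{2/3-o(1)}$ nodes, and ours needs only polylogarithmically many.

The counting obstruction above concerns the number of nodes that lack $k$ neighbors. What matters to the network is their total weight in the computation. Our batches may contain many such nodes, but a random branch rarely meets one.

## 2 RELATED WORK

Node-wise sampling is due to Hamilton et al. (2017). Chen et al. (2018) and Zou et al. (2019) sample a common set for each layer, and Chiang et al. (2019) and Zeng et al. (2020) sample one subgraph for all layers. The method closest to our goal is LABOR (Balın & Çatalyürek, 2023). It couples the choices within a layer while matching the variance of node-wise sampling at each node. On a $d$-regular graph its basic version keeps each neighbor of the current layer with probability $k/d$, so its layers level off at the scale $kn/d$ when the graph expands well.

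Besides Hu et al. (2021), several papers study the batch size itself. Balın et al. (2023) show that the expected sampled subgraph is a concave function of the number of targets. Liu et al. (2026) compare mini-batch and full-graph training through batch size and fan-out, and Wang et al. (2026) study the regularization caused by sampling. These works analyze given samplers, whereas we optimize over samplers.

Several of our tools are known. Simulating a distribution by selecting from shared random points is standard in information theory (Harsha et al., 2010). Our selection rule is the conditional importance resampling step of Andrieu et al. (2010). The sparsity of small sets in random graphs underlies lower bounds for contagious sets (Coja-Oghlan et al., 2015) and small dense subgraphs (Janzer et al., 2024), including the obstruction quoted above. We use it through the orientation theorem of Hakimi (1965). The new ingredients are a sampler that steers only a small fraction of the branches at a time, and a potential argument showing that this fraction is optimal up to a constant depending on $k$.

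## 3 PRELIMINARIES

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, none isolated. Let $P$ be its random walk matrix, with eigenvalues $\lambda_1,\dots,\lambda_n$, and let $\pi(v)=\deg(v)/2|E|$. Define
$$m_h=\operatorname{tr}P^{2h}=\sum_i\lambda_i^{2h}\ \ge 1 .$$
If $G$ is $d$-regular, then $m_1=n/d$. Throughout, $k\ge2$.

### 3.1 MINI-BATCHES AND SAMPLERS

A *batch* has layers $0,\dots,L$, numbered from the output. Each layer consists of *slots*, and each slot holds a node. Layer $0$ has $B$ slots, the *targets*, whose nodes are drawn independently from $\pi$. Each slot in a layer $l<L$ has a list of $k$ slots of layer $l+1$, possibly with repetitions, which hold neighbors of its node. The network computes one embedding per slot.

A *sampler* is any distribution on batches. Its *size* is the largest number of slots that it uses.

A *position* $w$ is a target followed by a sequence of list indices. We write $X_w$ for the node reached and $w1,\dots,wk$ for the children of $w$. A *branch* is a position in layer $L$ together with its prefixes. In *node-wise sampling*, $X_{w1},\dots,X_{wk}$ are fresh independent uniform neighbors of $X_w$.

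A sampler is *layer-by-layer* if, given layers $0,\dots,l$ and the links among them, each entry of each list of layer $l$ holds a uniform neighbor. The entries may depend on one another in any way.

### 3.2 GRAPH NEURAL NETWORK MODELS

The embedding $f_w$ is the feature vector of $X_w$ in layer $L$. In a layer $l<L$ it is
$$f_w=\phi_l\Big(X_w,\ \frac1k\sum_{i=1}^kf_{wi};\ \theta\Big).$$
A target $w$ has loss $\ell(X_w,f_w)$. We call the model *$\beta$-stable* at $\theta$, where $\beta\ge1$, if the following hold for $f$ in the Euclidean unit ball.

- The features lie in this ball, and each $\phi_l$ maps it into itself.
- $\|\partial_f\phi_l\|_{\rm op}\le1$, $\|\partial_\theta\phi_l\|_F\le\beta$ and $\|\nabla_f\ell\|\le\beta$.
- These three derivatives are $\beta$-Lipschitz in $f$, in the same norms.

An example is a mean-aggregation network with $\tanh$ activations, weights of operator norm at most one and a smooth loss. Only Proposition 4.2 uses this assumption.

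## 4 THE SMALLEST BATCH SIZE: THEORETICAL ANALYSIS

All proofs are given in Appendix A.

### 4.1 FAITHFUL SAMPLERS

A batch with far fewer than $k^L$ slots cannot reproduce the whole node-wise tree. We therefore ask it to reproduce every small part of that tree.

**Definition 4.1** *A sampler is* unbiased *if the nodes along every branch form exactly a simple random walk from the target. It is* $(q,\varepsilon)$-faithful *if, for any $q$ branches, the joint law of their nodes is within total variation $\varepsilon$ of their law under node-wise sampling.*

Our construction, the *route sampler*, has integer parameters $h,M,T$.

**Pools.** For each layer $l\ge h$, draw $M$ independent nodes from $\pi$ and give each its own *pool slot*. Everything beyond layer $L$ is eventually discarded.

**Routes.** A slot in layer $l$ that holds $v$ starts a route as follows. Let $U_1,\dots,U_M$ be the pool of layer $l+h$, and let $r_v(u)=P^h(v,u)/\pi(u)$.

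1. Draw a private node $U_0\sim P^h(v,\cdot)$.
2. Choose $I\in\{0,\dots,M\}$ with probability proportional to $r_v(U_I)$.
3. Draw an $h$-step random walk from $v$ conditioned to end at $U_I$.

The $h-1$ intermediate nodes receive new *interior* slots. The route ends in pool slot $I$ if $I\ge1$, and otherwise in a new slot called a *stray*.

**Lists.** Targets and pool slots have *age* $0$. Every other slot has one parent, and its age is one more than that of its parent.

- A slot of age $0$ starts $k$ routes and lists their first slots.
- An interior slot of age less than $T$ starts $k-1$ routes. It lists their first slots and the next slot of its own route, in uniformly random order.
- An interior slot of age at least $T$ lists the next slot of its own route $k$ times.
- A stray draws a uniform neighbor, places it in a new stray, and lists that slot $k$ times.

A random branch completes a route, and so returns to a pool, at rate at least about $k^{-h}$ per layer. It therefore rarely reaches an age $T\gg k^h$.

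**Theorem 4.1** *For every graph $G$, all integers $h,q,L,B\ge1$ and every $\varepsilon\in(0,1]$, there are $M$ and $T$ for which the route sampler is unbiased, is $(q,\varepsilon)$-faithful, and has size at most*
$$(B+m_h)\Big(\frac{2qL}{\varepsilon}\Big)^{7k^h\ln k}.$$
*For $h=1$ it is layer-by-layer.*

**Remark 4.1** The sampler reads no features or weights, and a route takes $O(h|E|+M)$ arithmetic operations. If the targets are drawn from a law $\nu\le\kappa\pi$, such as the uniform law on a training set, the same proof applies with $\kappa m_h$ in place of $m_h$.

### 4.2 MEAN AND VARIANCE OF THE GRADIENT

The gradient depends on all $k^L$ branches of a target. For stable models, control of polynomially many branches at a time is nevertheless enough.

**Proposition 4.2** *Let the model be $\beta$-stable. Let $g$ be the gradient of one target's loss under node-wise sampling, with mean $\mu$ and variance $\sigma^2=\mathbf E\|g-\mu\|^2$. Let $\hat g$ be the average gradient over the $B$ targets of a $(q,\varepsilon)$-faithful sampler. Then*
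$$\|\mathbf E\hat g-\mu\|\le\delta,\qquad\big(\mathbf E\|\hat g-\mu\|^2\big)^{1/2}\le\frac\sigma{\sqrt B}+\delta,$$
*where $\delta=C\beta^3L^3(k/\sqrt q+\sqrt\varepsilon)$ and $C$ is an absolute constant.*

Hence any error $\delta\le1$ is achieved with size $(B+m_h)(2k\beta L/\delta)^{O(k^h\ln k)}$. For instance, suppose that all but $K$ eigenvalues have absolute value at most $n^{-\gamma}$. Then $m_h\le K+1$ for $h=\lceil1/(2\gamma)\rceil$. For fixed $k$ and $\gamma$, the size is then polynomial in the depth and independent of $n$.

### 4.3 THE OPTIMAL SCALE ON RANDOM GRAPHS

The exponent $k^h$ in Theorem 4.1 is unavoidable. Fix $k$, let $n\to\infty$, and let $G\sim G(n,d/n)$, where
$$0<\varepsilon\le\tfrac14,\qquad L\ge(\ln n)^{10},\qquad(L/\varepsilon)^3\le d\le n.\tag{1}$$

**Theorem 4.3** *There is $c_k>0$ such that, under (1), the following hold with probability $1-o(1)$ over $G$.*

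*(a) Every $(kL,\varepsilon)$-faithful sampler has size at least*
$$\min_{h\ge1}\Big(1+\frac n{d^h}\Big)\Big(\frac L\varepsilon\Big)^{c_kk^h}.$$

*(b) Every $(kL,\varepsilon)$-faithful layer-by-layer sampler has size at least $n/(32Ld)$.*

These bounds assume neither unbiasedness nor a limit on running time.

**Corollary 4.4** *Assume (1). Let $S^*$ be the least size of a $(kL,\varepsilon)$-faithful sampler with one target, and let $h^*=\log_k\frac{\ln d}{\ln(L/\varepsilon)}$. With probability $1-o(1)$,*
$$S^*=\begin{cases}n/d^{\,h^*+O(1)}&\text{if }n\ge d^{h^*},\\[2pt](L/\varepsilon)^{\Theta(k^{\log_dn})}&\text{if }n\le d^{h^*},\end{cases}$$
*where the implied constants depend only on $k$.*

Table 1: Least size under (1) when $L/\varepsilon$ is polylogarithmic in $n$.

| Average degree | Layer-by-layer samplers | All samplers |
|---|---|---|
| $d=e^{\sqrt{\ln n}}$ | $n/d^{1+o(1)}$ | $n/d^{(1+o(1))\log_k\ln d}$ |
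| $d=n^{1/h}$, $h$ fixed | $n^{1-1/h+o(1)}$ | $(L/\varepsilon)^{\Theta(k^h)}$ |

## 5 CONCLUSION

On random graphs in the range (1), $n/d$ is the right scale for imitating node-wise sampling one layer at a time. Each additional layer of planning divides the graph-dependent term by $d$ and multiplies the exponent of the overhead by $k$. No sampler achieves a better trade-off, up to constants in that exponent.

The results are asymptotic. The overhead is too large to recommend the sampler at current depths and fan-outs, and we report no experiments. Our reference point is the node-wise gradient, which is itself biased for nonlinear networks. The lower bounds concern faithful samplers and do not cover methods that cache embeddings or replace the propagation matrix.

## A ANALYSIS OF THE BATCH SIZE

### A.1 THE ROUTE SAMPLER

Let $R(v)=\sum_uP^h(v,u)^2/\pi(u)$. Reversibility gives $\sum_v\pi(v)R(v)=m_h$.

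**Lemma A.1** *Start $j\le q$ routes from nodes $v_1,\dots,v_j$, not necessarily distinct, using one fresh pool.*

*(i) Each route is exactly a simple random walk.*

*(ii) The routes can be coupled with independent random walks so that they equal these walks and end in distinct pool slots, except with probability at most*
$$\sum_{i=1}^j\Big(\sqrt{R(v_i)/M}+qR(v_i)/M\Big).$$

**Proof:** Given their endpoints, the routes are independent random walk bridges. It therefore suffices to consider the endpoints.

(i) The vector $(U_0,\dots,U_M)$ has density $r_v(U_0)$ with respect to $\pi^{\otimes(M+1)}$. Hence
$$\Pr[U_I=u]=\mathbf E_{\pi^{\otimes(M+1)}}\Big[r_v(U_0)\,\frac{\sum_sr_v(U_s)\mathbf 1_{U_s=u}}{\sum_sr_v(U_s)}\Big].$$
The fraction is symmetric in the $U_s$, so we may replace $r_v(U_0)$ by $\sum_sr_v(U_s)/(M+1)$. The result is $\pi(u)r_v(u)=P^h(v,u)$.

(ii) The variable $Z_i=\frac1M\sum_{s\ge1}r_{v_i}(U_s)$ has mean $1$ and variance at most $R(v_i)/M$. Give route $i$ an auxiliary coin that shows heads with probability $\min(1,Z_i)$. Given the pool and the private nodes, the routes and their coins are independent, and
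$$\Pr[\text{route }i\text{ has heads and chooses }s]\le r_{v_i}(U_s)/M\qquad(0\le s\le M).\tag{2}$$
We obtain three bounds.

- Route $i$ has tails with probability $\mathbf E(1-Z_i)_+\le\sqrt{R(v_i)/M}$.
- It has heads and chooses $0$ with probability at most $R(v_i)/M$.
- Routes $i$ and $i'$ both have heads and choose the same pool slot with probability at most $\mathbf E_\pi[r_{v_i}r_{v_{i'}}]/M\le(R(v_i)+R(v_{i'}))/2M$.

Let $\mathcal G$ be the event that none of these happens. Its complement has at most the stated probability. Summing (2) over distinct pool indices gives
$$\Pr[\mathcal G\text{ and the endpoints are }u_1,\dots,u_j]\le\prod_iP^h(v_i,u_i).$$
So on $\mathcal G$ the law of the endpoints is dominated by the product law, and the two can be coupled to agree on $\mathcal G$. ∎

**Proof of Theorem 4.1:** Put $x=2qL/\varepsilon\ge2$, $M=\lceil4x^2m_h\rceil$ and $T=h+\lceil k^h\ln x\rceil$.

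*Size.* Slots of positive age form trees that hang from at most $B+LM$ slots of age $0$. These trees branch only at ages below $T$, so each has at most $k^T$ slots per layer. The size is therefore at most
$$(L+1)(B+LM)k^T\le x^6(B+m_h)\,k^{h+1}x^{k^h\ln k}\le(B+m_h)\,x^{7k^h\ln k}.$$
The last step uses $h+1\le k^h$ and $k^h\ln k\ge2\ln2$.

*Unbiasedness.* Fix a branch. Attach to each step a bit that equals $1$ with probability $1/k$. At an interior slot of age less than $T$, the bit records whether the branch stays on its route. Elsewhere it is a dummy. Because the list orders are uniform, these bits are independent and may be drawn in advance. Condition on them.

The branch is now a concatenation of initial segments of routes, possibly followed by steps between strays. The length of each segment is determined before its route is drawn. The pool of layer $l+h$ is used only by routes started in layer $l$. By Lemma A.1(i), each segment is thus a random walk given everything before it, and the whole branch is a random walk. For $h=1$ the same lemma shows that the sampler is layer-by-layer.

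*Faithfulness.* Consider an ideal process with no pools and no age limit. Every route is an independent random walk, and it ends in a new slot of age $0$. This process cuts the tree of positions into descending paths and fills each with an independent walk, so it is node-wise sampling.

Fix $q$ branches. We first bound their ages in the ideal process. If the bits of a branch show a $0$ followed by $h-1$ ones, then the branch starts a route, completes it and reaches age $0$. Let $A_i$ be the event that this pattern starts at step $i$, so that $\Pr[A_i]\ge k^{-h}$. Overlapping occurrences are impossible, and $A_i$ is independent of the bits before step $i$. Within any stretch of steps, therefore,
$$\Pr[A_i\text{ and no earlier }A_j]=\Pr[A_i]\Pr[\text{no }A_j\text{ with }j\le i-h]\ge k^{-h}\Pr[\text{no earlier }A_j].$$
A stretch of $T$ steps avoids the pattern with probability at most $(1-k^{-h})^{T-h}\le1/x$. Hence one of the $q$ branches reaches age $T$ with probability at most $qL/x=\varepsilon/2$.

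Now couple the two processes one layer at a time, with the same targets and the same list orders along the $q$ branches. In each layer the branches enter at most $q$ new routes, and we apply Lemma A.1(ii) to these. As long as all couplings succeed and no branch reaches age $T$, the processes agree on the branches, no branch meets a stray, and distinct positions occupy distinct slots.

Every node of the ideal process has law $\pi$. By Jensen's inequality, some coupling fails with probability at most
$$qL\Big(\sqrt{m_h/M}+q\,m_h/M\Big)\le\frac\varepsilon4+\frac{\varepsilon^2}{16}\le\frac\varepsilon2.$$
The total variation distance is at most $\varepsilon$. ∎

### A.2 GRADIENTS

**Proof of Proposition 4.2:** Let $J_w=\partial_\theta f_w$. The chain rule gives
$$J_w=\partial_f\phi_l\cdot\frac1k\sum_iJ_{wi}+\partial_\theta\phi_l,$$
so $\|J_w\|_F\le\beta(L-l)$ in layer $l$. All gradients have norm at most $\beta^2L$, so the claim is trivial if $q<2k$. Otherwise let $s\ge0$ be the largest integer with $2k^{s+1}\le q$. Then $k^{-s/2}\le k\sqrt{2/q}$.

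Put $\gamma=1/(2\beta^2L^2)$ and $H_w=(f_w,\gamma J_w)$. The bounds on $f_w$ and $J_w$ define, for each layer, a convex set of states of diameter at most $3$. We can write
$$H_w=F_l\Big(X_w,\frac1k\sum_iH_{wi}\Big),$$
where $F_l$ maps the set of layer $l+1$ into that of layer $l$. A change $(\Delta f,\gamma\Delta J)$ of its argument changes the first component by at most $\|\Delta f\|$. It changes the second by at most
$$\gamma\|\Delta J\|_F+\gamma(\beta^2L+\beta)\|\Delta f\|\le\gamma\|\Delta J\|_F+\|\Delta f\|/L.$$
So $F_l$ is $\kappa$-Lipschitz with $\kappa=1+1/L$.

Let $\bar H_w$ be the conditional expectation of $H_w$ under node-wise sampling, given the nodes at $w$ and at its descendants at most $s$ layers below. We regard $\bar H_w$ as a fixed function of these nodes, so it is defined for every batch.

Under node-wise sampling and this conditioning, either $H_w$ is determined, or the states $s$ layers below $w$ are independent with variance at most $9$. Averaging $k$ independent states divides the variance bound by $k$, and applying $F_l$ multiplies it by at most $\kappa^2$. Hence $H_w-\bar H_w$ has $L^2$ norm at most $\eta=3ek^{-s/2}$.

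Consider the defect
$$\Delta_w=\bar H_w-F_l\Big(X_w,\frac1k\sum_i\bar H_{wi}\Big).$$
Its $L^2$ norm under node-wise sampling is at most $(1+\kappa)\eta\le3\eta$. It is bounded by $3$ and depends on at most $k^{s+1}$ branches. Under the faithful sampler its $L^2$ norm is therefore at most $3\eta+3\sqrt\varepsilon$. In layer $L$ we have $H_w=\bar H_w$. Induction over the layers shows that, under the faithful sampler, $H_w-\bar H_w$ has $L^2$ norm at most $3eL(\eta+\sqrt\varepsilon)$ at each target.

The gradient $J_w^\top\nabla_f\ell(X_w,f_w)$ is a $3\beta^3L^2$-Lipschitz function of $H_w$. Let $\bar g_w$ be its value at $\bar H_w$, and let $\bar g$ be the average over the targets. Under either sampler, $\hat g-\bar g$ has $L^2$ norm $O(\beta^3L^3(\eta+\sqrt\varepsilon))$.

Each $\bar g_w$ has norm at most $\beta^2L$, and any two of them together depend on at most $q$ branches. Between the two samplers, $\mathbf E\bar g$ thus differs by $O(\beta^2L\varepsilon)$, and $\mathbf E\|\bar g-\mu\|^2$ differs by $O(\beta^4L^2\varepsilon)$. Under node-wise sampling, $\hat g$ has mean $\mu$ and variance $\sigma^2/B$. The triangle inequality gives both claims. ∎

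### A.3 LOWER BOUNDS

We assume (1) and take $n$ large. Put $\Lambda=\ln(L/\varepsilon)\ge10\ln\ln n$ and $A=\lfloor2\ln\ln n\rfloor$. Call a set of nodes *$a$-sparse* if each of its subsets $W'$ spans at most $(1+1/a)|W'|$ edges.

**Lemma A.2** *Let $\eta=1/(8L)$. With probability $1-o(1)$:*

*(i) all degrees lie in $[(1-\eta)d,(1+\eta)d]$;*

*(ii) every set of $s\le\eta n/(4d)$ nodes has at least $(1-\eta)ds$ neighbors;*

*(iii) for every integer $1\le a\le A$, every set of at most $n/d^{a+2}$ nodes is $a$-sparse.*

**Proof:** We have $\eta^2d\ge L/64\gg\ln n$, so (i) follows from Chernoff bounds. In (ii), the number of neighbors outside the set is binomial with mean at least $(1-\eta/2)ds$. It falls below $(1-\eta)ds$ with probability $e^{-\Omega(\eta^2ds)}$, which allows a union bound over $n^s$ sets.

For (iii), the probability that some set of size $s\le n/d^{a+2}$ spans more than $(1+1/a)s$ edges is at most
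$$\Big(\frac{en}s\Big)^s\Big(\frac{esd}n\Big)^{(1+1/a)s}\le\Big[e^3\Big(\frac{sd^{a+1}}n\Big)^{1/a}\Big]^s.$$
The bracket is at most $e^3d^{-1/a}\le1/2$, because $d\ge(\ln n)^{30}$. Also $d^{a+2}\le n$ implies $d^{a+1}/n\le n^{-1/(a+2)}$, so the bracket is at most $1/\ln n$ when $s\le\ln n$. The sum over $s$ and $a$ is $o(1)$. ∎

Fix a graph with these properties. Follow a uniformly random branch from the first target, and write $X_0,\dots,X_L$ for its nodes. The branch *fails* at time $i<L$ if the list of its current slot holds some node twice, or holds $X_{i-1}$.

Under node-wise sampling, a branch fails with probability at most $2k^2L/d\le\varepsilon$. For a given branch, failure is determined by at most $kL$ branches. Hence every $(kL,\varepsilon)$-faithful sampler satisfies
$$\Pr[\text{the random branch fails}]\le2\varepsilon.\tag{3}$$

The next lemma is the main step. It shows that a branch that does not fail is hard to confine to a sparse set.

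**Lemma A.3** *There is an absolute constant $a_0$ with the following property. Let $a\ge a_0$, $a\le t\le k^{a-3}$ and $N\ge1$ be integers, and let $W$ be $a$-sparse. Fix a batch and follow the random branch, possibly conditioned on an initial segment. Let $\tau$ be a stopping time, no earlier than the end of that segment. Let $\mathcal E$ be an event determined by time $\tau$ on which $\tau+Nt\le L$, and suppose that $\Pr[\mathcal E,X_\tau=u]\le p$ for every $u$. Then, with probability at least*
$$8^{-N}\Pr[\mathcal E]-p\,|W|\,e^{-Nt/2},$$
*$\mathcal E$ occurs and the branch fails or lies outside $W$ at some time in $[\tau,\tau+Nt]$.*

**Proof:** Put $\rho=1+1/a$. Every set of edges inside $W$ has at most $\rho$ times as many edges as endpoints. By the fractional form of Hall's theorem, each edge can therefore be divided between its endpoints so that
$$y(u,v)\ge0,\qquad y(u,v)+y(v,u)=1,\qquad\sum_vy(u,v)\le\rho.$$

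Work on $\mathcal E$, and count time from $\tau$. Say that the branch *stops* when it fails or lies outside $W$. Set $z_0=a$. For $i\ge1$, set $z_i=a\,y(X_{i-1},X_i)$ if the branch has not stopped before time $i$ and $X_i\in W$, and set $z_i=0$ otherwise. Then $0\le z_i\le a$.

Given the history up to time $i$, the variable $z_{i+1}$ is a uniform choice among $k$ nonnegative numbers whose sum is at most $z_i+1$. This is clear if the branch has stopped or $i=0$. Otherwise the $k$ possible next nodes are distinct and differ from $X_{i-1}$, so the sum is at most
$$a\big(\rho-y(X_i,X_{i-1})\big)=z_i+1.$$
Since $k^z-1$ is superadditive on $[0,\infty)$, it follows that
$$\mathbf E[z_{i+1}\mid\text{history}]\le\frac{z_i+1}2,\qquad\mathbf E[k^{z_{i+1}}\mid\text{history}]\le k^{z_i}+1.\tag{4}$$

Divide the times $1,\dots,Nt$ into $N$ windows of length $t$. Call a window *calm* if its values $z_i$ are all at most $a-1$ and sum to at most $16t$. Given any history before a window, we have three estimates.

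- At most one choice for its first value exceeds $(a+1)/2$. So that value is at most $(a+1)/2$ with probability at least $1/2$.
- In that case, (4) and optional stopping bound the probability that a later value exceeds $a-1$ by $(k^{(a+1)/2}+t)/k^{a-1}\le1/2$.
- By (4), the expected sum over the window is at most $t+a\le2t$. So the sum exceeds $16t$ with probability at most $1/8$.

The window is thus calm with probability at least $1/4-1/8$. Consequently $\mathcal E$ occurs and all windows are calm with probability at least $8^{-N}\Pr[\mathcal E]$.

It remains to subtract the probability that this happens without a stop. Give each walk $x_0,\dots,x_{Nt}$ in $W$ the weight
$$\Pi(x)=\prod_{i=1}^{Nt}\frac{y(x_i,x_{i-1})}\rho.$$
Summing over $x_0$, then $x_1$, and so on, shows that $\sum_x\Pi(x)\le|W|$.

By convexity, $-\ln(1-z/a)\le z\ln a/(a-1)$ for $0\le z\le a-1$. If all windows are calm and there is no stop, then
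$$\Pi(X)=\prod_i\frac{1-z_i/a}\rho\ge\exp\Big(-Nt\Big(\frac{16\ln a}{a-1}+\frac1a\Big)\Big)\ge e^{-0.19Nt}$$
for $a_0$ large enough. For each walk $x$ arising in this way, the probability that $\mathcal E$ occurs and the branch follows $x$ without failing is at most
$$p\,k^{-Nt}\le p\,\Pi(x)\,e^{-Nt/2}.$$
Summing over $x$ completes the proof. ∎

**Proof of Theorem 4.3(a):** Let $S$ be the size of a faithful sampler, and put $K=\min(d,S)$.

*Step 1: a crude bound.* Two independent random branches end at the same node with probability at least $1/S$. Under node-wise sampling this probability is at most $k^{-L}+2/d\le\varepsilon$. Hence $S\ge1/(2\varepsilon)$. Together with $S\ge L$ and (1), this gives $\ln K\ge\Lambda/3$.

*Step 2: the main claim.* We show that, for a constant $C_k$ and all integers $h\ge0$,
$$S\le n/d^h\quad\Longrightarrow\quad k^h\Lambda\le C_k\ln K.\tag{5}$$
For $h<a_0+2$ this follows from Step 1. Otherwise put $b=\min(h-2,A)\ge a_0$. It suffices to prove
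$$k^b\Lambda\le1000k^3\ln K,\tag{6}$$
because $k^A\gg\ln n$ then forces $b=h-2$.

Suppose that (6) is false, and fix any batch with at most $S$ slots. Divide the layers into episodes of $T_0=\lfloor(\ln n)^2\rfloor$ steps. Condition on the branch up to the start of an episode, and count time from there. We show that the branch fails during the episode with probability at least $e^{-0.6\Lambda}$.

Let $\omega(u)$ be the probability that the branch visits $u$ during the episode, so that $\sum_u\omega(u)\le T_0+1$. For $b\le a\le A$, put $s_a=\min(S,\lfloor n/d^{a+2}\rfloor)$, and put $s_{A+1}=0$. Let $W_a$ consist of $s_a$ nodes with the largest values of $\omega$. These sets have three properties.

- For $a\le A$, the set $W_a$ is $a$-sparse by Lemma A.2(iii).
- Every node outside $W_a$ has $\omega(u)\le(T_0+1)/(s_a+1)$.
- Since $s_b=S$, the branch cannot leave $W_b$ during the episode.

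We force the branch out of $W_A,W_{A-1},\dots,W_b$ in turn. Put $K_A=n$ and $K_a=K$ for $a<A$, so that $s_a/(s_{a+1}+1)\le K_a$. Let
$$Q_a=\lceil20\ln K_a\rceil,\qquad t_a=\min(Q_a,k^{a-3}),\qquad N_a=\lceil Q_a/t_a\rceil.$$
For large $n$ we have $t_a\ge a$, $N_A=1$ and $\sum_aN_at_a\le42A\ln n\le T_0$.

Let $\mathcal E_a$ be the event that the branch has failed or been outside $W_a$ by time $\sum_{a'\ge a}N_{a'}t_{a'}$. Then $\Pr[\mathcal E_{A+1}]=1$. On $\mathcal E_{a+1}$, let $\tau$ be the first time at which the branch fails or lies outside $W_{a+1}$. If it fails at $\tau$, then $\mathcal E_a$ holds. To the rest of $\mathcal E_{a+1}$ we apply Lemma A.3 with $W=W_a$ and $p=(T_0+1)/(s_{a+1}+1)$. Since $T_0+1\le K$, we obtain
$$\Pr[\mathcal E_a]\ge8^{-N_a}\Pr[\mathcal E_{a+1}]-(T_0+1)K_a^{-9}\ge8^{-N_a}\Pr[\mathcal E_{a+1}]-K^{-8}.$$
Because (6) is false,
$$\sum_{a=b}^AN_a\le A+42k^{3-b}\ln K\le0.242\Lambda.$$
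Therefore
$$\Pr[\mathcal E_b]\ge8^{-0.242\Lambda}-Ae^{-8\Lambda/3}\ge e^{-0.6\Lambda}.$$
The branch cannot leave $W_b$, so on $\mathcal E_b$ it fails.

There are $\lfloor L/T_0\rfloor\ge Le^{-0.3\Lambda}$ episodes, and $Le^{-0.9\Lambda}=\varepsilon e^{0.1\Lambda}\ge8\varepsilon$. In every batch, the branch thus fails with probability at least $1-e^{-8\varepsilon}>2\varepsilon$. This contradicts (3) and proves (5).

*Step 3: conclusion.* We may take $C_k\ge1$. Put $c_k=1/(2k^2C_k)$. If $S>n$, then the term $h=1$ of the minimum is at most $n$, and we are done. Otherwise let $h\ge0$ be the largest integer with $S\le n/d^h$. Then $n/d^{h+2}<S/d$, and (5) gives
$$\Big(1+\frac n{d^{h+2}}\Big)\Big(\frac L\varepsilon\Big)^{c_kk^{h+2}}\le\Big(1+\frac Sd\Big)\sqrt K\le\frac{2S}{\sqrt K}\le S.\qquad∎$$

**Proof of Theorem 4.3(b):** Suppose that $S\le n/(32Ld)=\eta n/(4d)$. By Lemma A.2(ii) and Hall's theorem, the distinct nodes held in a layer can be assigned pairwise disjoint sets of $\lfloor(1-\eta)d\rfloor$ of their neighbors. Choose the assignment as a function of that layer alone.

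The sampler is layer-by-layer. By Lemma A.2(i), each step of the random branch goes to a neighbor assigned to its current node with probability at least $1-3\eta$. By (3), the branch takes only such steps and never fails with probability at least $1-3/8-2\varepsilon\ge1/8$.

In a fixed batch, however, a sequence of nodes with only such steps is determined by its last node. There are at most $S$ of these sequences, and each is followed without failure with probability at most $k^{-L}$. Thus $1/8\le Sk^{-L}\le n2^{-L}$, which is false for large $n$. ∎

**Proof of Corollary 4.4:** We use the following consequence of Chung & Radcliffe (2011). If $d/\ln n\to\infty$, then with probability $1-o(1)$ all but one of the random walk eigenvalues of $G(n,d/n)$ have absolute value $O(\sqrt{\ln n/d})$. Under (1) this gives $m_h\le(1+n/d^h)L^h$ for all $h$. By Theorems 4.1 and 4.3(a), $S^*$ lies between two values of
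$$\Phi(c)=\min_{h\ge1}\Big(1+\frac n{d^h}\Big)d^{\,ck^{h-h^*}},$$
for positive constants $c$ that depend only on $k$.

Suppose that $n\ge d^{h^*}$. The function $x\mapsto ck^x-x$ is bounded below, so $\Phi(c)\ge n\,d^{-h^*-O(1)}$. Taking $h=\lceil h^*\rceil$ gives the matching upper bound.

Suppose that $n\le d^{h^*}$. Taking $h=\lceil\log_dn\rceil$ gives the upper bound. Terms with $h\ge\log_dn-1$ are at least $(L/\varepsilon)^{ck^{\log_dn-1}}$. The remaining terms are at least $d=(L/\varepsilon)^{k^{h^*}}\ge(L/\varepsilon)^{k^{\log_dn}}$. ∎
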